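# TAIL COMPATIBILITY AND THE MINIMAX ESTIMATION OF A BAND-LIMITED HAZARD FUNCTION

Claude

*Autonomous unpublished manuscript*

> An even, band-limited hazard function is estimated at a point, under continuous random censoring with unbounded follow-up. The local minimax mean squared error is $O(1/n)$ if and only if some superkernel satisfies the compatibility condition of Tanner and Wong. When none does and the tail of the observations decays at most exponentially, the risk is found with its exact constant; for exponential data its order is $(\log\log n)/n$. The constant is also found for Weibull tails of shape greater than one. If evenness is dropped and the tail decays at most exponentially, the order is $(\log n)^{1/2}/n$.

*AMS subject classification.* 62G05, 62C20, 62N02.

*Key words and phrases.* Censored data, hazard function, superkernel, minimax lower bound, logarithmic integral.

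**1. Introduction.** Survival data thin out with time, since every failure and every withdrawal removes an item from observation. Let $T_1,\dots,T_n$ be i.i.d. nonnegative lifetimes with cdf $F_T$ and hazard function $\lambda$. Let $C_1,\dots,C_n$ be i.i.d. nonnegative censoring times with cdf $F_C$, independent of the lifetimes. The data are $X_i=\min(T_i,C_i)$, with cdf $F$, and $\delta_i=I_{[T_i\le C_i]}$. Order the pairs by their first coordinate and, for a weight function $w$, put

$$\hat\lambda_w=\sum_{j=1}^n (n-j+1)^{-1}\delta_{(j)}\,w(X_{(j)}).\tag{1.1}$$

Tanner and Wong (1983), referred to below as TW, took $w(y)=h^{-1}K((x-y)/h)$ and gave the asymptotic variance

$$\frac{\lambda(x)}{n(1-F(x))}\cdot\frac1h\int K^2 .$$

They allow $K$ to have unbounded support if it is *compatible* with $F_T$ and $F_C$. For $F_T$ this means that, given $M>0$, the ratio $|K((y-x)/h)|/(1-F_T(y))$ is bounded on $|y-x|>M$ for some small $h$.

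We ask how far the factor $h^{-1}\int K^2$ can be reduced, by any estimator, when $\lambda$ is extremely smooth. Call an even integrable function a *superkernel* if its Fourier transform equals 1 near the origin. From uncensored data, a superkernel with fixed $h$ estimates a band-limited density without bias and with variance $O(1/n)$. We show that for hazards the compatibility condition decides whether this rate can be attained at all, and we compute the loss when it fails.

Let $\mathcal B_\sigma$ be the class of entire functions of exponential type at most $\sigma$ that are real and bounded on $\mathbb R$. Its members satisfy $|g(z)|\le\|g\|_\infty e^{\sigma|\operatorname{Im}z|}$, where $\|g\|_\infty$ is the supremum over $\mathbb R$. The following are fixed throughout:

- numbers $0\le\sigma_0<\sigma$ and a point $x>0$;
- an even $\lambda_0\in\mathcal B_{\sigma_0}$ that is a hazard function on $[0,\infty)$, with $\lambda_0(x)>0$;
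- a continuous $F_C$ with $F_C(y)<1$ for all $y$ (absence of censoring is allowed).

Evenness removes the boundary effect at the origin and is dropped in Section 5. For $0<\rho\le1$, let $\mathcal N_\rho$ be the set of even hazard functions $\lambda\in\mathcal B_\sigma$ with $\|\lambda-\lambda_0\|_\infty\le\rho$ and $\int_0^\infty|\lambda-\lambda_0|\le\rho$. Put

$$R_n(\rho)=\inf_{\hat\theta}\ \sup_{\lambda\in\mathcal N_\rho}E_\lambda(\hat\theta-\lambda(x))^2 .$$

The infimum is over all estimators, including those that use $\lambda_0$ and $F_C$. We write $R_n\simeq r_n$ if the upper and lower limits in $n$ of $R_n(\rho)/r_n$ both tend to 1 as $\rho\downarrow0$. Let $S_\lambda$ denote $1-F$ under $\lambda$, and put

$$S=S_{\lambda_0},\qquad Q=-\log S,\qquad v=\lambda_0(x)/S(x),$$

$$J_n=\int_1^\infty\frac{\min(Q(y),\log n)}{y^2}\,dy,\qquad J=\int_1^\infty\frac{Q(y)}{y^2}\,dy .$$

In Section 2 we construct an estimator of the form (1.1) whose kernel is fitted to the observed tail. In Section 3 we prove that $R_n(\rho)=O(1/n)$ exactly when a compatible superkernel exists, and that this happens exactly when $J<\infty$. We also prove that if $J=\infty$ and $Q(y)=O(y)$ as $y\to\infty$, with no further regularity, then

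$$R_n\simeq\frac{v\,J_n}{\pi^2n},$$

and the estimator of Section 2 attains this risk. For exponential lifetimes of rate $a$ and exponential censoring of rate $b\ge0$, it reads

$$R_n\simeq\frac{a(a+b)e^{(a+b)x}}{\pi^2}\cdot\frac{\log\log n}{n},\tag{1.2}$$

however small $\sigma$ is. Section 4 treats Weibull tails.

The rate $1/n$ for band-limited densities goes back to Watson and Leadbetter (1963), Davis (1977) and Ibragimov and Has'minskii (1982). Under censoring, the closest result is that of Belitser (1998), who found the exact local minimax risk for analytic densities when censoring is not too severe. Berg, Politis, Suaray and Zeng (2020) obtained upper bounds for density and hazard estimators with kernels of infinite order. Efromovich (2016) developed minimax theory for hazards on a bounded interval, and Breuil and Kaakaï (2025) extended the analysis of TW, with a compatibility assumption, to associated kernels. We know of no earlier lower bound in which the tail of $F$ determines the rate for the hazard at a fixed point. The analytic tools are classical and are credited where they are used.

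**2. A kernel fitted to the tail.** Constants $C$ and order symbols are uniform in $\lambda\in\mathcal N_\rho$. Note that $e^{-\rho}\le S_\lambda/S\le e^\rho$. For $0\le\beta<\min(x,1)$ put

$$v_{\rho,\beta}=e^\rho\sup_{|y-x|\le\beta}(\lambda_0(y)+\rho)/S(y).$$

LEMMA 1. *Fix $\beta>0$. Let $w=w_n$ be deterministic, or random and independent of the sample. Suppose that $E\int_{x-\beta}^{x+\beta}w^2\le\kappa_n$ and that*

$$Ew(y)^2\le C\,(S(y)+n^{-1})(1+y)^{-4}\qquad(y\ge0,\ |y-x|\ge\beta).\tag{2.1}$$

*Then*

$$nE\Big(\hat\lambda_w-\int_0^\infty w\lambda\Big)^2\le(v_{\rho,\beta}+o(1))\,\kappa_n+O(1+\kappa_n^{1/2}).$$

PROOF. The number $Y=Y(y)$ at risk at $y$ is Binomial$(n,S_\lambda(y))$. Write the error as $Z_1-Z_2$, where $Z_2=\int I_{[Y=0]}w\lambda$. Then $Z_1$ is the usual counting process martingale (Ramlau-Hansen, 1983). Its variance formula, and the Cauchy–Schwarz inequality for $Z_2$, give

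$$EZ_1^2=\int I_n\,\lambda\,Ew^2\,dy,\qquad EZ_2^2\le\int e^{-nS_\lambda}\lambda^2(1+y)^2Ew^2\,dy,$$

where $I_n=E(Y^{-1};Y>0)$ is the function in Theorem 1 of TW. For $Y\ge1$,

$$\frac1Y\le\frac2{Y+1},\qquad \frac1Y\le\frac1{Y+1}+\frac3{(Y+1)(Y+2)} .$$

Hence $(nS_\lambda+1)I_n\le3$ and $nI_n\le S_\lambda^{-1}+3n^{-1}S_\lambda^{-2}$. Also $(nS_\lambda+1)e^{-nS_\lambda}\le1$.

By (2.1), the range $|y-x|\ge\beta$ contributes $O(1)$ to both $nEZ_1^2$ and $nEZ_2^2$. The range $|y-x|<\beta$ contributes at most $(v_{\rho,\beta}+o(1))\kappa_n$ to the first and $o(\kappa_n)$ to the second. Minkowski's inequality completes the proof. □

For an even kernel $K$ we use the reflected weight

$$w(y)=K(y-x)+K(y+x).\tag{2.2}$$

If $\lambda$ is even, then $\int_0^\infty w\lambda=\int_{\mathbb R}K(t)\lambda(x+t)\,dt$. Since $|y\pm x|+x\ge y$, condition (2.1) follows from

$$EK(t)^2\le C\,(S(|t|+x)+n^{-1})\,t^{-4}\qquad(|t|\ge\beta).\tag{2.3}$$

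Under (2.3), $EK(y+x)^2$ is bounded. The conclusion of Lemma 1 then holds with any bound $\kappa_n$ on $E\int_{-\beta}^\beta K^2$.

The next lemma gives a superkernel with a prescribed envelope. It uses the quenching function of Carleman (1926).

LEMMA 2. *Let $\Omega$ be even and zero on $[-1,1]$, with $\Omega(t)\ge\log|t|$ for $|t|>1$. Suppose that*

$$N=\sigma+\frac2\pi\int_1^\infty\frac{\Omega(s)}{s^2}\,ds<\infty .$$

*Define*

$$\Phi(z)=\exp\Big\{\frac{2iz}\pi\int_1^\infty\frac{\Omega(s)}{s^2-z^2}\,ds\Big\},\qquad K(t)=\frac{\operatorname{Im}\,(e^{i\sigma t}\Phi(t+i0))}{\pi t}.$$

*Then, after a change on a null set, $K$ is even, bounded and integrable, and*

a) $|K(t)|\le e^{-\Omega(t)}/(\pi|t|)$;

b) $\int Kg=g(0)$ *for every* $g\in\mathcal B_\sigma$;

c) $\int_{-\beta}^\beta K^2\le N/(\pi(1-\beta^2))$ *for* $0<\beta<1$.

PROOF. In the upper half-plane, $\log|\Phi|$ is the Poisson integral of $-\Omega$. Moreover $\Phi$ is analytic at 0, $\Phi(0)=1$, and $\Phi(-\bar z)=\overline{\Phi(z)}$. This gives (a) and the assertions preceding it.

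Since $\Omega(t)\ge\log(|t+i|/\sqrt2)$, we have $|\Phi(z)|\le\sqrt2/|z+i|$ in the upper half-plane. The function

$$z^{-1}\big\{g(z)e^{i\sigma z}\Phi(z)-g(0)\,i/(z+i)\big\}$$

is therefore analytic there and bounded by a multiple of $|z+i|^{-2}$. Its integral over $\mathbb R$ is zero, and the imaginary part of this identity is (b).

For $|t|<1$ we have $K(t)=\sin\vartheta(t)/(\pi t)$, where

$$\vartheta(t)=\sigma t+\frac{2t}\pi\int_1^\infty\frac{\Omega(s)}{s^2-t^2}\,ds .$$

This function is odd, and convex on $[0,1)$. Thus $0<\vartheta/t\le\vartheta'$, and $\vartheta/t\le N/(1-\beta^2)$ for $|t|\le\beta$. It follows that

$$\int_{-\beta}^\beta K^2=\frac1{\pi^2}\int_{-\beta}^\beta\frac{\sin^2\vartheta}{\vartheta^2}\Big(\frac\vartheta t\Big)^2dt\le\frac{N}{\pi^2(1-\beta^2)}\int_{\mathbb R}\frac{\sin^2u}{u^2}\,du,\tag{2.4}$$

which is (c). □

Set aside $m=\lceil n/\log n\rceil$ observations. Let $\hat S$ be the empirical survival function of their $X$'s, and put $\hat Q=\min(-\log\hat S,\log n)$. Take the kernel of Lemma 2 with

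$$\Omega(t)=\log|t|+\tfrac12\hat Q(|t|+x)\qquad(|t|>1).$$

Let $\tilde\lambda$ be the estimator (1.1), with weight (2.2), computed from the other $n-m$ observations. It depends only on the data, $x$ and $\sigma$.

THEOREM 1. *For $0<\rho\le1$,*

$$n\sup_{\lambda\in\mathcal N_\rho}E_\lambda(\tilde\lambda-\lambda(x))^2\le(v_{\rho,0}+o(1))\,J_n/\pi^2+O(1).$$

PROOF. Lemma 2(b) gives $\int w\lambda=\lambda(x)$. Lemma 2(a) gives (2.3), because $Ee^{-\hat Q}\le S_\lambda+n^{-1}$ and $S(1+x)>0$. It remains to bound $EN$.

Put $Q_n=\min(Q,\log n)$. If $mS_\lambda(y)\ge\log n$, Chebyshev's inequality gives $P(\hat S(y)<S_\lambda(y)/2)\le4/\log n$, so that

$$E\hat Q(y)\le Q_n(y)+\rho+\log2+4 .$$

Otherwise $Q(y)\ge\log n-2\log\log n-\rho$, and $\hat Q(y)\le\log n\le(1+o(1))Q_n(y)$. Hence

$$EN\le\frac{1+o(1)}\pi\int_1^\infty\frac{Q_n(t+x)}{t^2}\,dt+O(1).$$

The integral is bounded if $J<\infty$ and is asymptotic to $J_n$ if $J=\infty$. Apply Lemmas 2(c) and 1, noting that $(n-m)/n\to1$. When $J=\infty$, let $\beta\downarrow0$ after $n\to\infty$. □

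**3. Lower bounds.** A hard alternative should move $\lambda(x)$ a long way while changing the law of the data little. It may be large where $S$ is small, provided it stays in $\mathcal N_\rho$. We first show that any nonnegative band-limited function lying, roughly, below $1/S$ yields such an alternative. The passage from one to the other is the reproducing kernel formula of de Branges (1968).

Put $\varepsilon=(\sigma-\sigma_0)/3$ and $\operatorname{sinc}t=(\sin t)/t$. For $H\ge0$ let

$$A(H)=\frac12\int_{|t|\ge1}\frac{\log^+H(t)}{t^2}\,dt .$$

LEMMA 3. *Let $H_n\in\mathcal B_{2\varepsilon}$ with $A(H_n)\to\infty$. Suppose that for some $C,\eta>0$, all real $t$ and all large $n$,*

$$0\le H_n(t)\le C\exp Q((|t|-x)^+),\qquad H_n(t)\le n^{1-\eta}.\tag{3.1}$$

*Then $\liminf nR_n(\rho)/A(H_n)\ge v/\pi^2$ for every $\rho$.*

PROOF. There are three steps.

(i) *Factorization.* Let $G(t)=1+H_n(t)\sin^2\varepsilon t$, which belongs to $\mathcal B_{4\varepsilon}$. Akhiezer's theorem (Boas, 1954, Section 7.5) states that a nonnegative member of $\mathcal B_{4\varepsilon}$ equals $|L|^2$ on $\mathbb R$, where $L$ is entire, has type at most $2\varepsilon$, and has no zeros in the open upper half-plane. We take $L(0)=1$.

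The function $e^{2i\varepsilon z}L(z)$ is bounded and has no zeros in the closed upper half-plane. The logarithm of its modulus is therefore the Poisson integral of $\frac12\log G$ minus $b\operatorname{Im}z$, for some $b\ge0$. Replacing $L$ by $e^{-ibz}L$ makes $b=0$ and preserves the bound $|L(z)|\le\|G\|_\infty^{1/2}e^{2\varepsilon|\operatorname{Im}z|}$ in both half-planes.

Since $G'(0)=0$, we have $L'(0)=-iN$ with $N$ real. By monotone convergence in the Poisson formula,

$$N=\lim_{s\downarrow0}\frac{\log|L(is)|}s=2\varepsilon+\frac1{2\pi}\int_{\mathbb R}\frac{\log G(t)}{t^2}\,dt\ \ge\ \frac{A(H_n)}\pi-C .$$

The inequality uses $\log G\ge\log^+H_n+\log\sin^2\varepsilon t$.

(ii) *A peaked function.* Put $L^*(z)=\overline{L(\bar z)}$, $\Theta=L^*/L$ and $\psi=(L^*-L)/(2iz)$. In the upper half-plane $|e^{2i\varepsilon z}L|\ge1$ and $e^{2i\varepsilon z}L^*$ is bounded, so $\Theta$ is bounded there. Also $|\Theta|=1$ on $\mathbb R$, $\Theta(0)=1$ and $\Theta'(0)=2iN$. Apply the Poisson formula to $1-\operatorname{Re}\Theta$ at the point $is$, divide by $s$, and let $s\downarrow0$. This gives

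$$\int_{\mathbb R}\frac{\psi^2}G=\int_{\mathbb R}\frac{1-\operatorname{Re}\Theta(t)}{2t^2}\,dt=\pi N.\tag{3.2}$$

Further, $\psi\in\mathcal B_{2\varepsilon}$, $\psi(0)=N$ and $\psi(t)^2\le G(t)/t^2$. Bernstein's inequality applied to $t\psi(t)$ gives $\|\psi\|_\infty\le2\varepsilon\|G\|_\infty^{1/2}$.

(iii) *A parametric family.* Let $\phi(t)=\psi(t)\operatorname{sinc}\varepsilon t$, and define

$$u(y)=\phi(y-x)+\phi(-y-x),\qquad \lambda_s=\lambda_0(1+su),\qquad |s|\le n^{-1/2}.$$

Then $\lambda_s$ is even and belongs to $\mathcal B_\sigma$, and $u(x)=N+O(1)$. By (3.1) and (ii), $|su(y)|\le Cn^{-\eta/2}(1+|y|)^{-2}$. Hence $\lambda_s\in\mathcal N_\rho$ for large $n$. The Fisher information in one observation is, uniformly in $s$,

$$\mathcal I(s)=\int_0^\infty\Big(\frac u{1+su}\Big)^2\lambda_sS_{\lambda_s}=(1+o(1))\int_0^\infty u^2\lambda_0S .$$

By (3.1), $G(\pm y-x)S(y)\le C$ for $y\ge0$. So $\int_0^\infty\phi(-y-x)^2\lambda_0S=O(1)$, and for fixed $\beta$ the integral of $\phi(y-x)^2\lambda_0S$ over $|y-x|\ge\beta$ is also $O(1)$. For $|t|\le\beta$ we have $G(t)\le1+C\beta^2$. Using (3.2) and then letting $\beta\downarrow0$, we obtain

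$$\sup_s\mathcal I(s)\le(1+o(1))\,\pi N\lambda_0(x)S(x).$$

The prior density $n^{1/2}\cos^2(\pi n^{1/2}s/2)$ on $|s|\le n^{-1/2}$ has information $\pi^2n$. The van Trees inequality (Gill and Levit, 1995) now gives

$$R_n(\rho)\ge\frac{\lambda_0(x)^2u(x)^2}{n\sup_s\mathcal I(s)+\pi^2n}\ge(1+o(1))\frac{vN}{\pi n}.$$

Together with (i), this proves the lemma. □

To find $H_n$ we need a form of Beurling's gap theorem that is uniform in the weight. The proof follows the classical one; see Koosis (1988, Chapters VI and VII).

LEMMA 4. *Let $b$ be real, continuous and compactly supported, and let $\varepsilon',\xi>0$. There is a finite $D>0$ with the following property. If $\omega\ge0$ is continuous and nondecreasing on $[0,\infty)$ and*

$$\int_1^\infty\min(\omega(u),u)\,u^{-2}du\ge D,\tag{3.3}$$

*then some $p\in\mathcal B_{\varepsilon'}$ satisfies $|p(u)-b(u)|\le\xi e^{\omega(|u|)}$ for all real $u$.*

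PROOF. We may assume $\varepsilon'\le1$ and $\omega(u)\le u$. Let $\mu$ be a real measure with $\int e^{\omega(|u|)}d|\mu|\le1$ that annihilates those members of $\mathcal B_{\varepsilon'}$ which vanish at $\pm\infty$. By the Hahn–Banach theorem in $C_0(\mathbb R)$, it suffices to show that $|\int b\,d\mu|\le\xi/2$ for every such $\mu$.

Put $\Gamma(z)=\int(u-z)^{-1}d\mu(u)$ for $\operatorname{Im}z>0$. If $f\in\mathcal B_{\varepsilon'}$, then $\mu$ annihilates $(f(u)-f(z))/(u-z)$. Consequently

$$|f(z)\Gamma(z)|\le1/\operatorname{Im}z\qquad\text{whenever } |f(u)|\le e^{\omega(|u|)}\text{ on }\mathbb R.$$

For $a\ge1$ take

$$f(u)=\cosh\Big\{\frac{\varepsilon'\omega(a)}a\sqrt{a^2-(u-2a)^2}\Big\}.$$

This function belongs to $\mathcal B_{\varepsilon'}$. Its modulus is at most $e^{\varepsilon'\omega(a)}$ on $[a,3a]$ and at most 1 elsewhere on $\mathbb R$. For $\tau>0$ we have $f(2a+i\tau)\ge\frac12e^{\varepsilon'\omega(a)}$.

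Thus $|\tau\Gamma/2|\le e^{-\varepsilon'\omega(a)}$ at $2a+i\tau$, while $|\tau\Gamma/2|\le1$ throughout $\operatorname{Im}z\ge\tau$. The Poisson inequality in this half-plane gives, for $s$ in the support of $b$,

$$\log\Big|\frac\tau2\Gamma(s+2i\tau)\Big|\le-\frac{2\varepsilon'\tau}\pi\int_1^\infty\frac{\omega(a)\,da}{(2a-s)^2+\tau^2}\le-cD,$$

where $c>0$ depends only on $\varepsilon',\tau,b$.

Let $b_\tau$ be the Poisson integral of $b$ at height $2\tau$. Then $\int b_\tau\,d\mu=\pi^{-1}\int b(s)\operatorname{Im}\Gamma(s+2i\tau)\,ds$, so

$$\Big|\int b\,d\mu\Big|\le\|b-b_\tau\|_\infty+\tau^{-1}e^{-cD}\int|b| .$$

Choose $\tau$ small and then $D$ large. □

The integral in (3.3) is infinite whenever $\int_1^\infty\omega(u)u^{-2}du$ is. This is clear if $\omega(u)\le u$ for all large $u$. Otherwise there are arbitrarily large $s$ with $\omega(s)>s$, and for each of them the integral over $[s,\infty)$ is at least 1.

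The constants in Lemma 4 are crude. Raising the approximants to high powers recovers almost the whole logarithmic integral, and this is the source of the exact constant.

LEMMA 5. *Given $M>0$ and $0<\eta<1$, there is a constant $C$ with the following property. For every bounded, continuous, nondecreasing $q$ on $[0,\infty)$ with $0\le q(t)\le Mt$, some $H\in\mathcal B_\varepsilon$ satisfies*

$$0\le H(t)\le e^{q(|t|)},\qquad A(H)\ge(1-\eta)\int_1^\infty\frac{q(t)}{t^2}\,dt-C .$$

PROOF. Choose $r>1$ and $0<\xi<1/e$ so that $\theta=\log((1-\xi)e-\xi e^{r^2})$ satisfies $\theta r^{-2}\ge1-\eta$. Let $b$ be continuous and compactly supported, with $0\le b\le(1-\xi)e$, with $b=0$ on $[-1,1]$, and with $b=(1-\xi)e$ for $r\le|u|\le r^2$. Take $D$ from Lemma 4 with $\varepsilon'=\varepsilon/M$.

Put $t_j=r^j$. Let $l$ be the largest $j\ge0$ with $\int_{t_j}^\infty q(t)t^{-2}dt\ge MD$. If there is no such $j$, then $H=0$ will do. For $0\le j\le l$, the function $\omega_j(u)=q(t_ju)/(Mt_j)$ is at most $u$ and satisfies (3.3). Let $p_j$ be the approximant given by Lemma 4. Then

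$$|p_j(u)|\le1\quad(|u|\le1),\qquad p_j(u)\ge e^\theta\quad(r\le|u|\le r^2),$$

$$|p_j(u)|\le\exp\max(1,\omega_j(|u|))\quad(u\in\mathbb R).$$

Let $m_j$ be the largest even integer not exceeding $q(t_j)$, and put $h_j(t)=p_j(t/t_j)^{m_j}$. Since $m_j\le Mt_j$, we have $h_j\in\mathcal B_\varepsilon$. For $|t|\le t_j$ we have $0\le h_j\le1$. For $|t|\ge t_j$, both $m_j$ and $m_j\omega_j(|t|/t_j)$ are at most $q(|t|)$, so $0\le h_j(t)\le e^{q(|t|)}$. Therefore

$$H=\sum_{j=0}^l2^{-j-1}h_j$$

obeys the required upper bound.

For $t_{j+1}\le|t|\le t_{j+2}$ we have $\log H(t)\ge\theta q(t_j)-j-3$. Also

$$q(t_j)(t_{j+1}^{-1}-t_{j+2}^{-1})\ge r^{-2}\int_{t_{j-1}}^{t_j}q(t)t^{-2}dt .$$

Summing over $j$ gives

$$A(H)\ge(1-\eta)\int_1^{t_l}q(t)t^{-2}dt-\sum_{j\ge0}(j+3)r^{-j}.$$

By the choice of $l$, the remaining integral over $[t_l,\infty)$ is at most $M\log r+MD$. □

The equivalence of (a) and (b) in the next theorem is an uncertainty principle of the kind found by Ingham (1934), Levinson and Beurling. The new assertion is their equivalence with (c).

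THEOREM 2. *For each $0<\rho\le1$ the following are equivalent:*

a) $J<\infty$;

b) *some superkernel is compatible with both $F_T$ (under $\lambda_0$) and $F_C$;*

c) $R_n(\rho)=O(1/n)$.

*If they fail, then $nR_n(\rho)\to\infty$.*

PROOF. Suppose $J<\infty$. Theorem 1 gives (c). For (b), apply Lemma 2 with $\Omega(t)=\log|t|+Q(|t|+x)$ for $|t|>1$. Taking cosines for $g$ shows that $K$ is a superkernel. If $h\le\min(1,M)$ and $|y-x|>M$, then $|K((y-x)/h)|\le S(y)$. This proves (b), since $S=(1-F_T)(1-F_C)$.

Now suppose $J=\infty$. Apply Lemma 5 to

$$q_n(t)=\min\{Q((t-x)^+),\,t,\,\tfrac12\log n\}.$$

By the observation after Lemma 4, $\int_1^\infty q_n(t)t^{-2}dt\to\infty$. Lemma 3 then gives $nR_n(\rho)\to\infty$.

It remains to exclude (b) when $J=\infty$. One of $-\log(1-F_T)$ and $-\log(1-F_C)$, say $\omega$, has $\int_1^\infty\omega(u)u^{-2}du=\infty$. A compatible superkernel, suitably rescaled, would satisfy $|K(t)|\le Ce^{-\omega(|t|)}$ for $|t|>1$. Its Fourier transform would equal 1 on some interval $[-3\varepsilon',3\varepsilon']$. Let $\Delta$ be the unit mass at 0, and put

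$$d\mu=\operatorname{sinc}^2(\varepsilon't)\,(K(t)\,dt-d\Delta).$$

Then $\int e^{\omega(|t|)}d|\mu|<\infty$. For $p\in\mathcal B_{\varepsilon'}$, the function $p(t)\operatorname{sinc}^2(\varepsilon't)$ is integrable with spectrum in $[-3\varepsilon',3\varepsilon']$, so $\int p\,d\mu=0$. By Lemma 4, $\mu$ annihilates every compactly supported continuous function. This is impossible, since $\mu$ has an atom at 0. □

THEOREM 3. *If $J=\infty$ and $Q(y)=O(y)$ as $y\to\infty$, then $R_n\simeq vJ_n/(\pi^2n)$. The estimator $\tilde\lambda$ attains this risk, and the lower bound holds for every fixed $\rho$.*

PROOF. Theorem 1 is the upper bound. Let $Q(y)\le M'y$ for $y\ge1$, and put

$$q_n(t)=\min\{Q((t-x)^+),\tfrac12\log n\}.$$

Then $q_n(t)\le Mt$ for some $M$ independent of $n$.

Lowering the truncation level in $J_n$ from $\log n$ to $\frac12\log n$ affects only $y\ge(\log n)/(2M')$, so it changes the integral by at most $M'$. Replacing $y^{-2}$ by $(y+x)^{-2}$ changes it by at most $2xM'$. Hence $\int_1^\infty q_n(t)t^{-2}dt\ge J_n-O(1)$. Lemmas 5 and 3 give

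$$\liminf nR_n(\rho)/J_n\ge(1-\eta)v/\pi^2$$

for every $0<\eta<1$. □

REMARKS.

(i) Since $\lambda_0$ is bounded, $Q(y)=O(y)$ holds whenever the censoring hazard is bounded. If $Q(y)\sim cy$ with $c>0$, then $J_n\sim c\log\log n$, which gives (1.2). An analogous logarithm occurs in polynomial approximation with the weight $e^{-|y|}$ (Freud, Giroux and Rahman, 1978).

(ii) Both cases of Theorem 2 occur. Convolving $(1+|y|)^{-1/2}$ with a Fejér kernel gives an admissible $\lambda_0$ whose cumulative hazard is $O(y^{1/2})$. For this $\lambda_0$ the risk is $O(1/n)$ without censoring, or under Weibull censoring of shape less than 1. If instead $-\log(1-F_C(y))\sim y/\log y$, then $R_n\simeq v(\log\log\log n)/(\pi^2n)$.

**4. Weibull tails.** For lighter tails the bound of Theorem 1 can be improved. We use the Ullman distribution from weighted potential theory (Saff and Totik, 1997), and derive the facts that are needed.

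Let $\alpha>1$. Mix the arcsine laws on $[-s,s]$ with respect to the density $\alpha s^{\alpha-1}$, $0<s<1$. The mixture has the continuous density

$$f_\alpha(t)=\frac\alpha\pi\int_0^{\sqrt{1-t^2}}(t^2+r^2)^{\alpha/2-1}dr\quad(|t|\le1),\qquad f_\alpha(0)=\frac\alpha{\pi(\alpha-1)} .$$

Under the arcsine law on $[-s,s]$, the mean of $\log|1-y/t|$ is $\operatorname{arcosh}(|y|/s)$ for real $|y|>s$, and 0 for $|y|\le s$. Therefore

$$V(y):=\int\log|1-y/t|\,f_\alpha(t)\,dt=\int_0^{\min(1,|y|)}\alpha s^{\alpha-1}\operatorname{arcosh}(|y|/s)\,ds .$$

Put $\gamma=\int_0^1s^{\alpha-1}(1-s^2)^{-1/2}ds$. Integration by parts gives $0\le V(y)\le\gamma|y|^\alpha$, with equality on the right for $|y|\le1$. Since $\int_1^\infty u^{-2}\operatorname{arcosh}u\,du=\pi/2$, we also have

$$\int_{\mathbb R}\frac{V(y)}{y^2}\,dy=\frac{\pi\alpha}{\alpha-1}.\tag{4.1}$$

For $a>0$ and $k$ a positive multiple of 4, define an even kernel supported on $[-a,a]$ by

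$$K(t)=e^{-k\gamma|t/a|^\alpha}\,\frac{\sin\vartheta(t)}{\pi t},\qquad \vartheta(t)=\pi k\int_0^{t/a}f_\alpha .\tag{4.2}$$

LEMMA 6. *For every entire $g$ and every $R>a$,*

$$\Big|g(0)-\int Kg\Big|\le\Big(\frac a{R-a}\Big)^k\max_{|z|=R}|g(z)| .$$

PROOF. With the principal logarithm, put

$$\Phi(z)=\exp\Big\{-k\int\log\frac{z/a-t}{|t|}\,f_\alpha(t)\,dt\Big\}.$$

The exponent jumps by a multiple of $2\pi i$ across $(-\infty,-a)$, so $\Phi$ is analytic off $[-a,a]$. It extends continuously to the two sides of this segment. Since $k$ is a multiple of 4, the values there are $\exp\{-kV(t/a)\pm i\vartheta(t)\}$, and both equal 1 at $t=0$.

Shrink the circle $|z|=R$ onto the segment, with small semicircles about 0. This gives

$$\frac1{2\pi i}\oint_{|z|=R}\frac{g(z)\Phi(z)}z\,dz=g(0)-\int Kg .$$

On the circle, $|z/a-t|/|t|\ge(R-a)/a$ for $|t|\le1$, which bounds $|\Phi|$ as required. □

THEOREM 4. *Suppose $Q(y)\sim cy^\alpha$ as $y\to\infty$, with $c>0$ and $\alpha>1$. Then*

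$$R_n\simeq\frac v{\pi n}\cdot\frac\alpha{\alpha-1}\Big(\frac c{2\gamma}\Big)^{1/\alpha}\Big(\frac{\alpha\log n}{2(\alpha-1)\log\log n}\Big)^{1-1/\alpha}.$$

PROOF. Put

$$k_n=\frac{\alpha\log n}{2(\alpha-1)\log\log n},\qquad a=\Big(\frac{2\gamma k_n}c\Big)^{1/\alpha},\qquad N_n=\frac\alpha{\alpha-1}\cdot\frac{k_n}a .$$

The claim is $R_n\simeq vN_n/(\pi n)$. Note that $a\to\infty$, $a=o(k_n)$ and $k_n\log(k_n/a)\sim\frac12\log n$. Fix $0<\eta<1$.

(i) *Upper bound.* Let $k$ be the least multiple of 4 above $(1+\eta)k_n$, and use the kernel (4.2) in (2.2). Lemma 6 with $R=k+a$ gives

$$\Big|\int w\lambda-\lambda(x)\Big|\le Ce^{\sigma(k+a)}(a/k)^k=o(n^{-1/2}).$$

Condition (2.3) holds because $K(t)^2\le(\pi t)^{-2}\exp\{-(1+\eta)c|t|^\alpha\}$. Uniformly on $[-\beta,\beta]$ we have $\vartheta'=(1+\eta+o(1))N_n$. The calculation (2.4) therefore gives $\int_{-\beta}^\beta K^2\le(1+\eta+o(1))N_n/\pi$. Apply Lemma 1, and let $\beta,\eta,\rho$ tend to 0.

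(ii) *A polynomial below $V$.* Let $\mu_d$ be uniform distributions on $d$ points of $[-1,1]$ that converge weakly to the law with density $f_\alpha$. Put

$$U_d(y)=\int\log|y-t|\,d\mu_d(t)-\int\log|t|\,f_\alpha(t)\,dt .$$

For $\tau>0$, the functions $t\mapsto\log\max(|y-t|,\tau)$ have a common Lipschitz constant, so their integrals converge uniformly in $y\in\mathbb R$. Truncation at $\tau$ changes the integral against $f_\alpha$ by at most $2\tau\sup f_\alpha$. Hence $e_d=\sup_{\mathbb R}(U_d-V)^+\to0$.

Weak convergence also gives $\int_{-M}^M(U_d-V)\to0$ for every $M$. Together with $e_d\to0$, this shows that $U_d\to V$ locally in $L^1$. By (4.1) we can fix $M$, and then $d$, so that $U=U_d-e_d$ satisfies

$$U\le V,\qquad\int_{1/M\le|y|\le M}\frac{U^+(y)}{y^2}\,dy\ge(1-\eta)\frac{\pi\alpha}{\alpha-1}.$$

Here $U=d^{-1}\log|p|$ for a real polynomial $p$ of degree $d$.

(iii) *Lower bound.* Let $k$ now be the largest multiple of $d$ below $(1-\eta)k_n$, and put

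$$H_n(t)=p(t/a)^{2k/d}\operatorname{sinc}^{2k}(\varepsilon t/k)\in\mathcal B_{2\varepsilon}.$$

Then $0\le H_n(t)\le e^{2kV(t/a)}\le\exp\{(1-\eta)c|t|^\alpha\}$. Since $V(y)\le\log(1+|y|)+C$, we also have

$$H_n(t)\le\Big\{C\Big(1+\frac{|t|}a\Big)\min\Big(1,\frac k{\varepsilon|t|}\Big)\Big\}^{2k}\le(C'k/a)^{2k}=n^{1-\eta+o(1)} .$$

Thus (3.1) holds with $\eta/2$ in place of $\eta$. For $|t|\le Ma$, the logarithm of the sinc factor is $O(a^2/k)=o(k)$. So (ii) gives

$$A(H_n)\ge((1-\eta)^2-o(1))\,\pi N_n .$$

Apply Lemma 3 and let $\eta\downarrow0$. □

In this case $J_n$ has order $(\log n)^{1-1/\alpha}$, so $R_n(\rho)=o(J_n/n)$. The growth condition in Theorem 3 therefore cannot simply be omitted.

**5. The effect of the origin.** Let $R_n^*(\rho)$ be the minimax risk when neither $\lambda_0$ nor the members of $\mathcal N_\rho$ are required to be even. The negative half-line, where nothing is observed, then acts as a second tail.

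THEOREM 5. *For $0<\rho\le1$, $\liminf n(\log n)^{-1/2}R_n^*(\rho)>0$. If $Q(y)=O(y)$ as $y\to\infty$, then also $R_n^*(\rho)=O((\log n)^{1/2}/n)$.*

PROOF. In the proof of Lemma 3 we may now take $u(y)=\phi(y-x)$. The bound involving $Q$ in (3.1) is then needed only for $t\ge-x$.

Let $p(y)=\operatorname{sinc}(1+\varepsilon y)/\sin1$. Then $p(0)=1$, $p'(0)<0$, $|p|\le1$ on $[0,\infty)$, and $2\|p\|_\infty<e$. Let $\mathcal T_k$ be the Chebyshev polynomial of degree $k=\lfloor\frac14\log n\rfloor$, and put

$$H_n(t)=\mathcal T_k\big(p((t+x)/k)\big)^2\in\mathcal B_{2\varepsilon}.$$

We have $H_n\le1$ for $t\ge-x$, and $H_n\le e^{2k}\le n^{1/2}$ everywhere. For $-2\le t+x\le-1$ and large $n$, the argument of $\mathcal T_k$ is at least $1+c_1/k$, so $\log H_n(t)\ge c_2k^{1/2}$, with $c_1,c_2>0$. Thus $A(H_n)$ is at least a positive multiple of $(\log n)^{1/2}$, and the lower bound follows.

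For the upper bound we smooth on the scale $\sqrt y$. Take (4.2) with $\alpha=2$, so that $\gamma=1$, with $k\sim\log n$, and with $a^2=k/M$ for a large constant $M$. Put

$$w(y)=\frac{\sqrt y}{2x}\big\{K(\sqrt y-\sqrt x)+K(\sqrt y+\sqrt x)\big\}.$$

Then $\int_0^\infty w\lambda=\int Kg$, where

$$g(t)=x^{-1}(t+\sqrt x)^2\lambda((t+\sqrt x)^2),\qquad g(0)=\lambda(x).$$

By Lemma 6 with $R=4a$, for large $M$,

$$\Big|\int w\lambda-\lambda(x)\Big|\le Ca^2e^{25\sigma k/M}3^{-k}=o(n^{-1/2}).$$

The bound $|K(t)|\le e^{-Mt^2}/(\pi|t|)$ gives (2.1) for large $M$, because $Q(y)=O(y)$. The bound $|K(t)|\le C\min(k/a,1/|t|)$ gives $\int K^2=O(k/a)$, and hence $\int_{x-\beta}^{x+\beta}w^2=O((\log n)^{1/2})$. Lemma 1, whose proof does not use evenness, completes the argument. □

REMARK. We have not determined the constant in Theorem 5, or the constant in Theorem 2 when $J<\infty$. For even hazards with $J=\infty$ and a tail covered by neither Theorem 3 nor Theorem 4, we have shown only that $nR_n(\rho)$ tends to infinity and is $O(J_n)$.

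## REFERENCES

BELITSER, E. (1998). Efficient estimation of analytic density under random censorship. *Bernoulli* **4** 519–543.

BERG, A., POLITIS, D. N., SUARAY, K. and ZENG, H. (2020). Reduced bias nonparametric lifetime density and hazard estimation. *TEST* **29**; arXiv:0704.3281.

BOAS, R. P. (1954). *Entire Functions.* Academic Press, New York.

BREUIL, L. and KAAKAÏ, S. (2025). Nonparametric hazard rate estimation with associated kernels and minimax bandwidth choice. arXiv:2509.24535.

CARLEMAN, T. (1926). *Les Fonctions Quasi Analytiques.* Gauthier-Villars, Paris.

DAVIS, K. B. (1977). Mean integrated square error properties of density estimates. *Ann. Statist.* **5** 530–535.

DE BRANGES, L. (1968). *Hilbert Spaces of Entire Functions.* Prentice-Hall, Englewood Cliffs.

EFROMOVICH, S. (2016). Minimax theory of nonparametric hazard rate estimation: efficiency and adaptation. *Ann. Inst. Statist. Math.* **68** 25–75.

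FREUD, G., GIROUX, A. and RAHMAN, Q. I. (1978). Sur l'approximation polynomiale avec poids $\exp(-|x|)$. *Canad. J. Math.* **30** 358–372.

GILL, R. D. and LEVIT, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

IBRAGIMOV, I. A. and HAS'MINSKII, R. Z. (1982). Estimation of distribution density belonging to a class of entire functions. *Theory Probab. Appl.* **27** 551–562.

INGHAM, A. E. (1934). A note on Fourier transforms. *J. London Math. Soc.* **9** 29–32.

KOOSIS, P. (1988). *The Logarithmic Integral I.* Cambridge University Press.

RAMLAU-HANSEN, H. (1983). Smoothing counting process intensities by means of kernel functions. *Ann. Statist.* **11** 453–466.

SAFF, E. B. and TOTIK, V. (1997). *Logarithmic Potentials with External Fields.* Springer, Berlin.

TANNER, M. A. and WONG, W. H. (1983). The estimation of the hazard function from randomly censored data by the kernel method. *Ann. Statist.* **11** 989–993.

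WATSON, G. S. and LEADBETTER, M. R. (1963). On the estimation of the probability density, I. *Ann. Math. Statist.* **34** 480–491.
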